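# How Many Latent States Do Mutual-Information Objectives Need for Control?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the latent space is unrestricted, maximizing the forward information $I(Z_{t+1};Z_t,A_t)$ gives a representation that is sufficient for control. We determine how much of this guarantee survives when the representation has only $m$ symbols. Consider MDPs with $k$ actions in which $K\ge3$ symbols suffice for every reward. The worst-case control loss of an exact maximizer is
$$\Theta\big(\min\{1,\ \sqrt k\,m^{-1/((K-1)k-1)}\}\big),$$
with universal constants. Guaranteeing a small loss $\epsilon$ therefore takes $\Theta(Kk\log(k/\epsilon))$ bits, although $\log_2K$ bits suffice for optimal control. Other mutual informations between latent states and actions cannot save more than a constant factor in bits: we construct one MDP in which a single representation, useless for control, maximizes all of them at once. We also disprove a conjecture of Rakelly et al. on the minimality of forward information, and show that enlarging the latent space can turn near-optimal control into chance performance.

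## 1 Introduction

Many representation learning methods for reinforcement learning (RL) predict future latent states instead of future observations. One motivation is economy, since a latent predictor need not spend capacity on details that do not matter. Rakelly, Gupta, Florensa and Levine [1] asked which mutual information (MI) objectives of this kind retain enough for control. They proved that forward information does, and that state-only and inverse information do not. They also conjectured that no general-purpose sufficient representation is smaller than the smallest maximizer of forward information.

Their positive result lets the representation be as large as the state space. To use it for compression, one would want a stronger statement: if some small representation is sufficient for all rewards, then maximizing the objective over representations of comparable size is nearly sufficient.

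We show that this statement fails by an exponential margin, and we find the exact rate. Let $K$ be the size of the smallest deterministic representation that is sufficient for all rewards, and let $k$ be the number of actions.

| Objective | Worst-case loss with $m$ symbols | Bits that guarantee loss $\epsilon$ |
|---|---|---|
| Next-state information $I(S_{t+1};Z_t,A_t)$ | $0$ for $m\ge K$ | at most $\log_2K$ |
| Forward information | $\Theta(\min\{1,\sqrt k\,m^{-1/((K-1)k-1)}\})$ | $\Theta(Kk\log(k/\epsilon))$ |
| Every latent MI objective | $\Omega(\min\{1,\sqrt k\,m^{-1/((K-2)(k-1))}\})$ | $\Omega(Kk\log(k/\epsilon))$ |

The first row is elementary, and the other two are our main results. The separation arises because a latent state is also a prediction target, so it is rewarded for what it says about the *previous* step. States may have only $K$ distinct futures while inducing exponentially many well-separated beliefs about the past. Those beliefs can occupy every available symbol.

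## 2 Related Work

We review sufficiency results for predictive objectives, then their known failures, and finally the quantization theory that our proofs draw on.

**Sufficiency of predictive objectives.** The analysis in [1] uses the $Q^*$-sufficiency criterion of Li et al. [2]. Shu et al. [3] bound next-observation prediction error by the gap in forward information, and our Lemma 5 is a control version of that observation. Misra et al. [4] distinguish forward from backward equivalence of observations and learn both with a discrete bottleneck. Their guarantees concern bottlenecks large enough for the backward classes too, whereas we bound only the number of forward classes. That predictive and retrodictive states can differ in size is also familiar from computational mechanics [5]. Proposition 1 is a short application of this known asymmetry.

**Failures of latent prediction.** Besides the counterexamples in [1], there are counterexamples for multi-step inverse models [6] and experiments in which predictive objectives drop control-relevant features [7]. The closest negative result is due to Chen [8]. It shows that every global optimum of certain squared-error latent losses, including an action-conditioned one, can discard the task variable. In its main example the code is a scalar, and the competing background is itself needed to predict the next observation. In our examples everything needed for prediction fits into an exponentially small fraction of the codebook. We know of no earlier rate for this failure, and no earlier example covering all the objectives of Section 4.

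**Quantization for mutual information.** Reducing the output of an $n$-input channel to $m$ symbols loses information of order $m^{-2/(n-1)}$ in the worst case, for fixed $n$ [9, 10]. Bhatt et al. [11] note that additional symbols need not have diminishing returns. Our covering lemma adapts the square-root grids used for divergence covering [12]. These works measure how much information is lost. We also have to identify *which* information an optimal encoder loses when it is shared across time.

## 3 Representation Learning with a Finite Codebook

### 3.1 Preliminaries

**Data.** An *instance* consists of a finite state space, $k\ge2$ actions, a transition kernel $T$, and a full-support law $\mu$ that is stationary under uniformly random actions. The data are the resulting stationary process $(S_t,A_t)_{t\in\mathbb Z}$. We often drop the index $t$ and mark time $t+1$ with a prime. Logarithms are natural unless stated otherwise.

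**Representations.** An *$m$-symbol representation* $\phi$ maps each state to a distribution on $[m]$. The latents $Z_t\sim\phi(S_t)$ are drawn independently given the trajectory. An *$m$-symbol maximizer* of an objective is a global maximizer over all such $\phi$, including stochastic ones.

**Values.** Rewards are functions of the state. For a discount $\gamma<1$, let
$$Q^*_r(s,a)=\sum_{s'}T(s'|s,a)V_r^*(s'),\qquad V^*_r(s)=r(s)+\gamma\max_aQ^*_r(s,a).$$
Thus $Q_r^*$ counts rewards from the next step on, as in the sufficiency proof of [1]. Every function $v$ on states equals $V_r^*$ for some reward, namely $r(s)=v(s)-\gamma\max_a\sum_{s'}T(s'|s,a)v(s')$.

### 3.2 Exact and Approximate Sufficiency

**Definition 1.** Two states have the same **forward class** if they have the same next-state distribution under every action. We write $F$ for the forward class of $S$.

The forward class determines the $Q$-function of every reward and every Markov policy. Conversely, taking $v$ to be the indicator of a state shows that optimal $Q$-functions separate any two classes. Hence $F$ is the coarsest deterministic representation that is $Q^*$-sufficient for all rewards.

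**Definition 2.** The **control loss** of $\phi$ is
$$\ell(\phi)=\sup_{r:\ 0\le V_r^*\le1}\Big(\mathbb E\max_aQ^*_r(S,a)-\mathbb E\max_a\mathbb E[Q^*_r(S,a)\mid Z]\Big).$$

This is the value lost in one decision by acting on $Z$ instead of $S$. It does not depend on $\gamma$, and it is unchanged if the current reward is added to $Q^*_r$. Acting at random shows that $\ell(\phi)\le1-1/k$.

## 4 Mutual Information Objectives

**Forward information:** This is $\mathbb J_{fwd}=I(Z';Z,A)$.

**Latent MI objectives:** We use this name for any finite nonnegative combination of terms
$$I(\mathcal X_1;\mathcal X_2\mid\mathcal C),\tag{1}$$
where $\mathcal X_1,\mathcal X_2,\mathcal C$ are disjoint finite sets of the variables $Z_t,A_t$, and $\mathcal C$ contains only actions. There is no limit on the time window. The class contains:

- forward information and its multi-step versions;
- state-only information $I(Z_{t+j};Z_t)$;
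- inverse information $I(A_t;Z_{t+j}\mid Z_t)$, which equals $I(A_t;Z_t,Z_{t+j})$ because $A_t$ is independent of $Z_t$.

**Next-state information:** For comparison we consider $\mathbb J_{obs}=I(S';Z,A)$, whose target is not encoded.

## 5 Sufficiency Analysis

### 5.1 Forward Information Is Not Minimal

We first settle the conjecture of [1], with no limit on the number of symbols.

**Proposition 1.** *For every $n\ge2$ there is an instance with two actions and two forward classes in which every unrestricted maximizer of $\mathbb J_{fwd}$ has $I(Z;S)\ge\log n$.*

*Proof.* Take distinct $g_1,\dots,g_n\in(-1,1)$ with sum zero. States are pairs $(y,u)\in[n]\times\{\pm1\}$, actions are $a=\pm1$, and
$$T(y',u'\mid y,u,a)=\frac{1+ua\,g_{y'}}{2n}.$$
The uniform law is stationary, and the forward class is $u$.

For any representation,
$$\mathbb J_{fwd}\le I(Z';S,A)=I(S';S,A)-I(S';S,A\mid Z').$$
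The identity representation attains $I(S';S,A)$. So for a maximizer, $S'$ is independent of $(S,A)$ given $Z'$. Then $\mathbb E[UA\mid Z']=\mathbb E[UA\mid S']=g_{Y'}$, and $Z'$ determines $Y'$. ∎

### 5.2 Failure with an Exponentially Large Codebook

Proposition 1 leaves open whether a maximizer that is short of symbols gives up only the unnecessary information. The next example shows that it can give up all of the useful information instead.

**Proposition 2.** *Fix $k\ge2$ and $\eta\in(0,1)$. There is $b>0$ such that, for all large $K$, there are an instance with $k$ actions and at most $K$ forward classes, a $\{0,1\}$-valued reward, and a size $m\ge e^{bK}$ with the following property. The optimal policy earns $1-\eta$ per step. For every $m$-symbol maximizer $\phi$ of $\mathbb J_{fwd}$, every policy based on the history of latents earns $(1-\eta)/k$ per step, and $\ell(\phi)\ge(1-\eta)(1-1/k)$.*

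*Proof.* **The code.** Put $\beta=\eta/(3k)$, $q=\lceil2/\beta\rceil$ and $n=\lfloor K/(kq)\rfloor$. Let $m$ be the largest multiple of $nq$ not exceeding $e^{\beta^2n/2}$. This is exponential in $K$.

We use the Gilbert–Varshamov argument to choose $m$ words in $\mathbb Z_q^n$, closed under adding constant words, any two of which agree in at most $\beta n$ positions. By Hoeffding's inequality, a random word agrees with a fixed word in more than $\beta n$ positions with probability at most $e^{-\beta^2n/2}$. While fewer than $m$ words have been chosen, some word is therefore compatible with all of them, and we add its $q$ shifts. Give each codeword $y$ a label $x(y)\in[n]\times\mathbb Z_q$, using all labels equally often.

**The MDP.** A state is $(y,u,\rho)$, where $y$ is a codeword, $u\in[k]$ is the correct action, and $\rho\in\{0,1\}$ is the reward. If $x(y)=(i,j)$ and the action is $a$, the next coordinates are drawn independently:

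- $y'$ is uniform among codewords with $y'_i=j$;
- $u'$ is uniform;
- $\rho'=1$ with probability $(1-\eta)\mathbf 1[a=u]$.

There are at most $nqk\le K$ forward classes. We use the stationary law under which the three coordinates are independent and $Y,U$ are uniform. The $m$-symbol representation $Z=Y$ has the stated performance, because $U_t$ is independent of $Y_t$ and of the past. It remains to show that every maximizer is a relabeling of $Y$.

**The trade-off.** Write $X=x(Y)$ and fix any $m$-symbol $\phi$. The pair $(U',\rho')$ is independent of $(Y,A,Y')$. Also, $\rho'$ is a function of $A$ and of a copy of $U$ that is erased with probability $\eta$. Therefore
$$\begin{aligned}\mathbb J_{fwd}(\phi)&\le I(Z';Y,A)+I(Z';Z\mid Y,A)\\&\le I(Y';X)-I(Y';X\mid Z')+(1-\eta)I(U;Z\mid Y).\end{aligned}\tag{2}$$
The first term on the last line is $\mathbb J_{fwd}(Y)$. Let $p=P(Y\mid Z)$ be the posterior probability of the true codeword, and set
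$$t_0=\log(ek),\qquad G=\mathbb E\min\{\log(1/p),t_0\}.$$

We bound the second term first. Given $(Y',Z')$, the position $i$ in $X$ is uniform. By Jensen's inequality over $i$,
$$I(Y';X\mid Z')=-\mathbb E\log\sum_yP(y\mid Z')\mathbf 1[y_i=Y'_i]\ \ge\ -\mathbb E\log\big(\beta+(1-\beta)p\big).$$
The function $t\mapsto-\log(\beta+(1-\beta)e^{-t})$ is concave and increasing. It vanishes at $0$ and is at least $t_0-\beta ek\ge(1-\beta ek)t_0$ at $t_0$. Hence $I(Y';X\mid Z')\ge(1-\beta ek)G$.

The information $I(U;Z\mid Y)$ is the mean of $\log\frac{P(Z|Y,U)}{P(Z|Y)}$. This quantity is at most $\log k$. Since $P(Z|Y)=mP(Z)p$, it is also at most $\log\frac1p+\frac1{mP(Z)}-1$. It is therefore at most
$$\min\{\log(1/p),t_0\}+\frac1{mP(Z)}-1.$$
There are only $m$ symbols, so $\mathbb E\frac1{mP(Z)}\le1$ and $I(U;Z\mid Y)\le G$.

Now (2) gives $\mathbb J_{fwd}(\phi)\le\mathbb J_{fwd}(Y)-\eta(1-e/3)G$. A maximizer has $G=0$, so $Z$ determines $Y$. As $Z$ has only $m$ values, it is a relabeling of $Y$. ∎

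### 5.3 All Latent MI Objectives Fail Together

One might try to repair the example with longer prediction windows, inverse models, or a mixture of objectives. A second construction rules out all such repairs and applies to every codebook size.

**Proposition 3.** *There is a universal $c>0$ such that the following hold for all $K\ge3$, $k\ge2$ and $m\ge2$. Both instances have $k$ actions and at most $K$ forward classes.*

*(a) In some instance, one representation $Y$ is an $m$-symbol maximizer of every latent MI objective, and*
$$\ell(Y)\ge c\min\{1,\sqrt k\,m^{-1/((K-2)(k-1))}\}.$$

*(b) In some instance, every $m$-symbol maximizer $\phi$ of $\mathbb J_{fwd}$ has*
$$\ell(\phi)\ge c\min\{1,\sqrt k\,m^{-1/((K-1)k-1)}\}.$$

*Proof (Sketch).* The state contains a uniform variable $Y\in[m]$, whose values induce $\delta$-separated beliefs about the previous step. It also contains a bit that changes the value of two actions by about $\varepsilon$. An encoder can free symbols for this bit only by confusing values of $Y$, say with probability $\theta$. Each transition that straddles the two sides of a term (1) then gains $O(\varepsilon^2\theta/k)$ and loses $\Omega(\delta^2\theta)$. The comparison is made separately for each transition, so one choice $\varepsilon\asymp\min\{1,\delta\sqrt k\}$ works for all terms and all windows. The full proof is in Appendix A. ∎

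### 5.4 The Matching Upper Bound

The bound in Proposition 3(b) is sharp in all three parameters.

**Proposition 4.** *There is a universal $C$ such that, in every instance with $k$ actions and at most $K$ forward classes, where $K\ge3$, every $m$-symbol maximizer $\phi$ of $\mathbb J_{fwd}$ satisfies*
$$\ell(\phi)\le C\sqrt k\,m^{-1/((K-1)k-1)}.$$
*If $m\ge K$, every $m$-symbol maximizer of $\mathbb J_{obs}$ has zero loss.*

*Proof (Sketch).* Compare $\phi$ with an encoder that stores $F$ and a quantized belief about the previous class and action. These beliefs have $Kk-1$ degrees of freedom, which is $k$ more than the claimed exponent allows. If two forward classes are close, the beliefs lie near a subspace of codimension $k$ and are cheaper to quantize. If all classes are far apart, confusing them is expensive, so a maximizer rarely does it. The two effects together give the exponent. The full proof is in Appendix B. ∎

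These propositions give the last column of the table in Section 1. Let $m_0$ be the least size from which on an objective guarantees loss at most $\epsilon$ in all such instances. For $\epsilon\le c^2$, Proposition 3(a) gives $\log m_0\ge\frac1{12}Kk\log(k/\epsilon)$ for every latent MI objective. Proposition 4 gives $\log m_0=O(Kk\log(k/\epsilon))$ for $\mathbb J_{fwd}$.

### 5.5 More Symbols Can Hurt

Our hard instances depend on $m$. This is unavoidable, because in a fixed instance few scales can be bad. The proof is an entropy-increment argument of the kind used for regularity lemmas [13].

**Proposition 5.** *Fix an instance with at most $K$ forward classes. Let $\ell_j$ be the largest loss of a $(2k)^j$-symbol maximizer of $\mathbb J_{fwd}$. Then $\sum_{j\ge0}\ell_j^2\le\frac k2\log(Kk)$.*

*Proof.* Take such a maximizer and a reward admissible in Definition 2, and let $\lambda$ be the loss for that reward. Append to $Z$ an optimal action $a^*=a^*(S)$ and an independently drawn bit $B$ with conditional mean $V_r^*(S)$. This multiplies the number of symbols by $2k$. By the chain rule and Pinsker's inequality, it increases $\mathbb J_{fwd}$ by at least
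$$I(B';a^*\mid Z,A)\ge\frac2k\,\mathbb E\sum_a\Big(\mathbb E[Q_r^*(S,a)\mid Z,a^*]-\mathbb E[Q_r^*(S,a)\mid Z]\Big)^2\ge\frac2k\lambda^2.$$
The last step keeps only the term $a=a^*$ and applies Jensen's inequality. So the optimal value rises by at least $2\ell_j^2/k$ from scale $j$ to scale $j+1$. It never exceeds $I(S';F,A)\le\log(Kk)$. ∎

For fixed $k$ and $\epsilon$, some codebook size polynomial in $K$ therefore has loss at most $\epsilon$. In the instance of Proposition 2, enlarging that codebook to exponential size brings the loss close to its maximum possible value.

## 6 Discussion

The sufficiency of forward information extends to finite codebooks, but only at the rate of Proposition 4. In the worst case it needs exponentially more bits than next-state prediction, and no latent MI objective does better by more than a constant factor in bits. Having far more symbols than a sufficient representation requires is therefore no guarantee of sufficiency.

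Our results concern exact population maximizers, a shared encoder, uniformly random actions, and a hard limit on the number of symbols. They do not cover penalties on $I(Z;S)$, objectives that use rewards, or objectives with negative weights. The upper bound measures loss under the data distribution, so a bound on long-run return would also need a coverage assumption. The constants in Propositions 3 and 4 are far apart, although Proposition 2 shows that the failure itself can be nearly total.

Two questions remain open: the exact rate for $K=2$, and whether some latent MI objective attains the slightly better exponent allowed by Proposition 3(a).

## Appendix

We use the standard inequalities
$$\mathrm{TV}(P,P')^2\le\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P')\le\chi^2(P\|P').$$
We also use that the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. The product of the unit balls of a subspace and its orthogonal complement lies in a ball of radius $\sqrt2$, so it has volume at most $(4\pi e/n)^{n/2}$.

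### A. Lower Bounds: Proof of Proposition 3

**Labels.** Let $L=\min\{K-1,\lfloor m/2\rfloor+1\}\ge2$. Give each $y\in[m]$ a label $x(y)\in\{0,\dots,L-1\}$. Label $0$ is used $\lceil m/2\rceil$ times, and the other labels share the remaining values as evenly as possible. The label frequencies satisfy $p(0)\ge1/2$ and $p(x)\ge1/(6L)$.

Equip functions $g(x,a)$ with the $L^2$ norm $\|\cdot\|$ for $x\sim p$ and an independent uniform action $a$. This space has dimension $n=Lk$. We use one subspace $\mathcal V$ for each part of the proposition.

- For (a), $\mathcal V$ consists of the functions with mean zero over $x$ for each $a$, and mean zero over $a$ for each $x$. Its dimension is $D=(L-1)(k-1)$.
- For (b), $\mathcal V$ consists of the functions with overall mean zero. Its dimension is $D=Lk-1$.

In both cases $D\ge n/4$. Put
$$\delta=2^{-16}m^{-1/D},\qquad\varepsilon=\min\{1/4,\ \delta\sqrt k/200\}.$$

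**Lemma 1.** *There are $g_1,\dots,g_m\in\mathcal V$ with $\sum_yg_y=0$, $\|g_y\|_\infty\le1/4$, and $\|g_y-g_{\tilde y}\|\ge\delta$ whenever $y\ne\tilde y$.*

*Proof.* The orthogonal projection $\Pi$ onto $\mathcal V$ is a composition of at most two centering operations, so it multiplies the sup norm by at most $4$. Draw $\xi$ uniformly from $[-1/16,1/16]^n$. In coordinates orthonormal for $\|\cdot\|$, this cube has volume at least $(8\sqrt{6n})^{-n}$. Always $\|\xi-\Pi\xi\|\le1/16$. For any fixed $g\in\mathcal V$, it follows that
$$P(\|\Pi\xi-g\|\le\delta)\le(16\delta)^D\,16^{-n}\Big(\frac{4\pi e}n\Big)^{n/2}(8\sqrt{6n})^n=(16\delta)^D(6\pi e)^{n/2}\le(2^{16}\delta)^D=\frac1m.$$

Start with the set $\{0\}$. While it has fewer than $m$ points, some value of $\Pi\xi$ is more than $\delta$ from all of them. Add that value and its negative, which preserves both symmetry and separation. Finally keep $\lfloor m/2\rfloor$ opposite pairs, together with $0$ if $m$ is odd. ∎

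**The MDP.** States are $(y,u,\rho)\in[m]\times\{\pm1\}^2$. Let $\sigma(1)=1$, $\sigma(2)=-1$, and $\sigma(a)=0$ for the other actions. With $x=x(y)$, define
$$T(y',u',\rho'\mid y,u,\rho,a)=\frac1{4m}\Big(1+g_{y'}(x,a)+\varepsilon\,\mathbf 1[x=0]\,\sigma(a)\,u\,\rho'\Big).\tag{3}$$
The bracket lies in $[1/2,3/2]$. Rows sum to one because $\sum_yg_y=0$. The uniform law is stationary because each $g_y$ has mean zero. There are at most $L+1\le K$ forward classes.

Fix any $m$-symbol $\phi$. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $Z$, and put $\theta=P(Y\ne\tilde Y)$. The next lemma is the only place where the limit on symbols is used.

**Lemma 2.** *There is a map $\zeta:[m]\to[m]$ with $P(Z\ne\zeta(Y))\le2\theta$.*

*Proof.* Let $\hat y(z)$ be a most likely value of $Y$ given $Z=z$. Since $\max_yP(y|z)\ge\sum_yP(y|z)^2$, we have $P(\hat y(Z)\ne Y)\le\theta$. Hence at most $\theta m$ values of $y$ have no preimage under $\hat y$. Because $\hat y$ maps $[m]$ to $[m]$, at most $\theta m$ values have more than one preimage.

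Let $\zeta(y)$ be the preimage of $y$ when it is unique, and arbitrary otherwise. If $Z\ne\zeta(Y)$, then either $\hat y(Z)\ne Y$ or $Y$ has several preimages. ∎

Now fix a term $I(\mathcal X_1;\mathcal X_2\mid\mathcal C)$. It is arbitrary in case (a), and it is $\mathbb J_{fwd}$ in case (b).

Call step $t$ *complete* if $Z_t,A_t,Z_{t+1}$ all occur in the term. Call a complete step *split* if these three variables are contained in neither $\mathcal X_1\cup\mathcal C$ nor $\mathcal X_2\cup\mathcal C$. Let $M$ be the number of split steps.

Form $\mathcal W_i$ from $\mathcal X_i$ by replacing each $Z_t$ with $Y_t$. Form $\bar{\mathcal X}_i$ by replacing each $Z_t$ with $(Y_t,Z_t)$.

**Lemma 3 (gain).** $I(\bar{\mathcal X}_1;\bar{\mathcal X}_2\mid\mathcal C)\le I(\mathcal W_1;\mathcal W_2\mid\mathcal C)+\frac3{8000}M\delta^2\theta.$

*Proof.* Write $\mathcal W=(\mathcal W_1,\mathcal W_2,\mathcal C)$. On a time window containing the term, the probability of a trajectory is proportional to the product of the brackets in (3). Each of $a_t,u_t,\rho_{t+1}$ appears only in the bracket for step $t$.

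If step $t$ is incomplete, at least one of these three variables has no effect on the variables of the term except through that bracket. Summing it out cancels the $\varepsilon$ part of the bracket. So, given $\mathcal W$, the bits $(U_t,\rho_t)$ at the times where $Z_t$ occurs have law proportional to
$$\prod_{t\text{ complete}}(1+\kappa_tu_t\rho_{t+1}),\qquad\kappa_t=\frac{\varepsilon\,\mathbf 1[x(Y_t)=0]\,\sigma(A_t)}{1+g_{Y_{t+1}}(x(Y_t),A_t)}.$$

Define a law $P^0$ by keeping the law of $\mathcal W$ and the encoder, but setting $\kappa_t=0$ at split steps. Under $P^0$, the latents on the two sides are independent given $\mathcal W$. The law of those on side $i$ depends only on $(\mathcal W_i,\mathcal C)$. Mutual information is the least divergence from a product law, so
$$I(\bar{\mathcal X}_1;\bar{\mathcal X}_2\mid\mathcal C)\le I(\mathcal W_1;\mathcal W_2\mid\mathcal C)+\mathbb E\,\mathrm{KL}\big(P_{\mathbf Z|\mathcal W}\,\|\,P^0_{\mathbf Z|\mathcal W}\big),$$
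where $\mathbf Z$ lists the latents in the term.

Adjoining the corresponding bits $\rho_t$ to $\mathbf Z$ can only increase this divergence. Given $\mathcal W$, these bits are independent and uniform under both laws. Given them and $\mathcal W$, the latents are independent under both laws, and their distributions differ only at split steps $t$.

At a split step, let $\bar\phi$ and $\Delta$ be half the sum and half the difference of $\phi(Y_t,+1,\rho_t)$ and $\phi(Y_t,-1,\rho_t)$. The two distributions of $Z_t$ are $\bar\phi+\kappa_t\rho_{t+1}\Delta$ and $\bar\phi$. Their divergence is at most
$$\kappa_t^2\sum_z\frac{\Delta(z)^2}{\bar\phi(z)}\le\kappa_t^2\|\Delta\|_1\le\frac{16}9\varepsilon^2\sigma(A_t)^2\cdot2\big(1-\bar\phi(\zeta(Y_t))\big).$$
The action $A_t$ is independent of $S_t$, and $\mathbb E\sigma(A_t)^2=2/k$. By Lemma 2, the expectation is at most $15\varepsilon^2\theta/k\le3\delta^2\theta/8000$. Summing over split steps proves the lemma. ∎

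**Lemma 4 (loss).** $I(\mathcal X_1;\mathcal X_2\mid\mathcal C)\le I(\bar{\mathcal X}_1;\bar{\mathcal X}_2\mid\mathcal C)-\frac1{1000}M\delta^2\theta.$

*Proof.* Delete the variables $Y_t$ from the barred sets one at a time, from the latest to the earliest. No deletion increases the information. We show that deleting $Y_{t+1}$ costs at least $\delta^2\theta/1000$ when step $t$ is split.

**Reduction to one transition.** At the moment of this deletion, let $N$ consist of $\mathcal C$ and the variables on the same side as $(Y_{t+1},Z_{t+1})$, excluding that pair. Let $B$ consist of those of $Y_t,A_t$ that lie on the opposite side. Since the step is split, $B$ is nonempty, and any of $Y_t,A_t$ not in $B$ is in $N$. By the chain rule, the cost is at least
$$I_0=I(Y_{t+1};B\mid Z_{t+1},N).$$

Divide $N$ into $N^-$, with time indices at most $t$, and the remainder $N^+$. Fix values $\mathbf n^-,\mathbf n^+$ of positive probability, and let $\nu$ be the law of $B$ given $\mathbf n^-$. Actions are fresh and uniform, and $Y_t\in B$ implies $Z_t\notin N$. By (3), $\nu$ is therefore at least half the uniform law.

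The pair $(\mathbf n^-,b)$ determines $x=x(Y_t)$ and $a=A_t$. Put
$$e(b)=\varepsilon\,\mathbf 1[x=0]\,\sigma(a)\,\mathbb E[U_t\mid\mathbf n^-,b],\qquad\omega(s)=P(\mathbf n^+\mid S_{t+1}=s).$$
The Markov property and (3) give
$$P(\mathbf n^-,b,Y_{t+1}=y,Z_{t+1}=z,\mathbf n^+)=P(\mathbf n^-)\,\nu(b)\,w(y,z)\,f_{y,z}(b),$$
where
$$w(y,z)=\frac1{4m}\sum_{u,\rho}\phi(z\mid y,u,\rho)\,\omega(y,u,\rho),\qquad f_{y,z}(b)=1+g_y(x,a)+\tau_{y,z}\,e(b).$$
Here $\tau_{y,z}\in[-1,1]$ is the average of $\rho$ with the weights in the sum defining $w$. Entries of $T$ differ by a factor of at most $3$, so $\omega\ge P(\mathbf n^+)/3$. Thus
$$w(y,z)\ge\tfrac13P(\mathbf n^+)\,P(Y=y,Z=z).\tag{4}$$

Each $f_{y,z}$ takes values in $[1/2,3/2]$. It also has mean $1$ when $b$ is uniform. Indeed, the term $g_y$ averages to zero by the choice of $\mathcal V$; in case (b) we have $B=(Y_t,A_t)$, so overall mean zero is enough. If $Y_t\in B$, then $U_t$ is independent of $(N^-,B)$ and $e=0$. If $B=A_t$, then $e$ is a multiple of $\sigma$, which has mean zero.

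**A quadratic lower bound.** Let $\bar f_z$ be the average of $f_{y,z}$ over $y$ with weights $w(y,z)$. Put $\lambda_{y,z}=\mathbb E_\nu f_{y,z}/\mathbb E_\nu\bar f_z\le3$. Bounding KL divergence below by squared Hellinger distance gives
$$I_0\ge\sum_{\mathbf n^-,\mathbf n^+,y,z}P(\mathbf n^-)\,w(y,z)\,\mathbb E_\nu\Big(\sqrt{f_{y,z}}-\sqrt{\lambda_{y,z}\bar f_z}\Big)^2.$$

Drop the subscripts, and write $|\cdot|_2$ for the $L^2$ norm under uniform $b$. Since $(\sqrt f+\sqrt{\lambda\bar f})^2\le12$, the inner expectation is at least $|f-\lambda\bar f|_2^2/24$. Both $f$ and $\bar f$ have uniform mean $1$, so $|1-\lambda|\le|f-\lambda\bar f|_2$. It follows that $|f-\bar f|_2\le\frac52|f-\lambda\bar f|_2$. Using (4),
$$I_0\ge\frac1{450}\,\mathbb E|f_{Y,Z}-\bar f_Z|_2^2\ge\frac1{900}\,\mathbb E|f_{Y,Z}-f_{\tilde Y,Z}|_2^2.$$
In these expectations $N^-$, $N^+$ and $(Y,\tilde Y,Z)$ are drawn independently from their marginal laws. The second inequality holds because $Y,\tilde Y$ are i.i.d. given $Z$.

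When $N^-$ has its marginal law and $b$ is independently uniform, $(x,a)$ has the law that defines $\|\cdot\|$. The root mean square of $e$ is then at most $\varepsilon\sqrt{2/k}\le\delta/100$. For $y\ne\tilde y$, Lemma 1 and the triangle inequality show that $f_{y,z}-f_{\tilde y,z}$ has root mean square at least $0.98\delta$. Hence $I_0\ge0.98^2\delta^2\theta/900\ge\delta^2\theta/1000$. ∎

**Proof of Proposition 3.** Lemmas 3 and 4 give
$$I(\mathcal X_1;\mathcal X_2\mid\mathcal C)\le I(\mathcal W_1;\mathcal W_2\mid\mathcal C)-\frac{M\delta^2\theta}{1600}.$$
The information on the right is the value of the term at the representation $Y$. In case (a), $Y$ therefore maximizes every term, and hence every nonnegative combination of terms. For $\mathbb J_{fwd}$ we have $M=1$, so every maximizer has $\theta=0$ and is a relabeling of $Y$.

Choose the reward with $V_r^*=(1+\rho)/2$. Then
$$Q_r^*(s,a)=\tfrac12+\tfrac\varepsilon2\,\mathbf 1[x=0]\,\sigma(a)\,u.$$
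Its conditional mean given $Y$ is $1/2$ for every action. Thus $\ell(Y)\ge\varepsilon p(0)/2\ge\varepsilon/4$.

If $L=K-1$, then $D$ is the denominator of the exponent in the statement. Otherwise $D\ge L-1=\lfloor m/2\rfloor$, so $m^{-1/D}\ge1/3$. In both cases the proposition holds with $c=10^{-9}$. ∎

### B. Upper Bounds: Proof of Proposition 4

For forward classes $f,f'$, define
$$\mathsf h(f,f')^2=\frac1k\sum_a\Big\|\sqrt{T(\cdot|f,a)}-\sqrt{T(\cdot|f',a)}\Big\|_2^2\le2.$$
Let $\tilde F$ be a conditionally independent copy of $F$ given $Z$, and write $I^*=I(S';F,A)$.

**Lemma 5.** *Every representation satisfies*
$$\ell(\phi)\le\sqrt k\,\mathbb E\,\mathsf h(F,\tilde F),\qquad\tfrac12\,\mathbb E\,\mathsf h(F,\tilde F)^2\le I^*-\mathbb J_{obs}(\phi)\le I^*-\mathbb J_{fwd}(\phi).$$

*Proof.* Given $Z$, draw $\tilde F$ and play an action $\tilde a$ that is optimal for $\tilde F$. Since $\tilde F$ and $F$ have the same law, this rule loses $\mathbb E[Q_r^*(\tilde F,\tilde a)-Q_r^*(F,\tilde a)]$. As $0\le V_r^*\le1$, the difference is at most
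$$\max_a\mathrm{TV}\big(T(\cdot|F,a),T(\cdot|\tilde F,a)\big)\le\sqrt k\,\mathsf h(F,\tilde F).$$

Next,
$$I^*-\mathbb J_{obs}=I(S';F\mid Z,A)\ge\mathbb E\Big\|\sqrt{T(\cdot|F,A)}-\sqrt{P_{S'|Z,A}}\Big\|_2^2\ge\tfrac12\,\mathbb E\,\mathsf h(F,\tilde F)^2.$$
The last step uses that $F,\tilde F$ are i.i.d. given $(Z,A)$ and that $A$ is independent of $(F,\tilde F,Z)$. Finally, $\mathbb J_{fwd}\le\mathbb J_{obs}$ by data processing. ∎

**Lemma 6.** *Let $E\subset\mathbb R^n$ be a subspace of codimension $k<n$. Let $0<\delta\le1/2$ and $R\ge\delta$. There is a set of at most $48^nR^k\delta^{1-n}$ distributions on $[n]$ with the following property. For every nonnegative unit vector $\psi$ within distance $R$ of $E$, some $q$ in the set has $\mathrm{KL}(\psi^2\|q)\le2\delta^2$, where the square is taken coordinatewise.*

*Proof.* Round each coordinate of $\psi$ up to a multiple of $\delta/\sqrt n$. Call the result $w$, and put $q=w^2/\|w\|_2^2$. We have $\log t\le t-1$ for $t>0$, and $t^2-1-2\log t\le2(t-1)^2$ for $t\ge1$. Therefore
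$$\mathrm{KL}(\psi^2\|q)\le\sum_{i:\,\psi_i>0}\Big(w_i^2-\psi_i^2-2\psi_i^2\log\frac{w_i}{\psi_i}\Big)\le2\|w-\psi\|_2^2\le2\delta^2.$$

Distinct vectors $w$ correspond to disjoint grid cubes of volume $(\delta/\sqrt n)^n$. Every point $\xi$ of such a cube satisfies
$$1-\delta\le\|\xi\|_2\le1+\delta,\qquad\operatorname{dist}(\xi,E)\le2R\le4R\|\xi\|_2.$$
The cone $\{\operatorname{dist}(\xi,E)\le4R\|\xi\|_2\}$ meets the unit ball in volume at most $(4R)^k(4\pi e/n)^{n/2}$. Its volume between radii $1-\delta$ and $1+\delta$ is obtained by multiplying by $(1+\delta)^n-(1-\delta)^n\le2^n\delta$. Dividing by the volume of one cube gives the stated count. ∎

**Proof of Proposition 4.** If $m\ge K$, then $Z=F$ attains $\mathbb J_{obs}=I^*$. By Lemma 5, every maximizer of $\mathbb J_{obs}$ has zero loss.

For $\mathbb J_{fwd}$, put $d=(K-1)k-1$ and $n=Kk=d+k+1$. Since $K\ge3$, we have $d\ge k+1$ and $n\le2d$.

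**The beliefs lie near a subspace.** Define a unit vector $\psi(s')\in\mathbb R^n$ by
$$\psi_{f,a}(s')=\sqrt{P(F=f,A=a\mid S'=s')}=\sqrt{\frac{\mu_f\,T(s'|f,a)}{k\,\mu(s')}},\qquad\mu_f=P(F=f).$$
Suppose there are exactly $K$ classes. Let $f\ne f'$ be a closest pair, at distance $\mathsf h_0=\mathsf h(f,f')$. Let $E$ be the subspace defined by the $k$ equations $\sqrt{\mu_{f'}}\,\psi_{f,a}=\sqrt{\mu_f}\,\psi_{f',a}$. Their normal vectors are orthogonal, so
$$\mathbb E\operatorname{dist}(\psi(S'),E)^2=\frac{\mu_f\mu_{f'}}{\mu_f+\mu_{f'}}\,\mathsf h_0^2\le\frac{\mathsf h_0^2}4.\tag{5}$$
If there are fewer than $K$ classes, pad $\psi$ with zeros, set $\mathsf h_0=0$, and let $E$ be the subspace on which $k$ of the padded coordinates vanish. The upper bound in (5) still holds.

**Choosing the scale.** Write $R=\max\{\delta,\mathsf h_0/2\}$ and choose $\delta>0$ so that
$$m=10^{4d}R^k\delta^{-(d+k)}.\tag{6}$$
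This is possible because the right side decreases continuously from $\infty$ to $0$ as $\delta$ increases. If $\delta>1/16$, then $m\le(256\cdot10^4)^d$, and the claim follows from $\ell\le1$ with $C=3\cdot10^6$. So assume $\delta\le1/16$.

**A comparison encoder.** Put a state in group $0$ if $\operatorname{dist}(\psi,E)\le R$. Put it in group $j\ge1$ if this distance lies in $(4^{j-1}R,4^jR]$. By (5), group $j\ge1$ has probability at most $16^{1-j}$. If it is nonempty, then $4^{j-1}\delta<1$, so $2^j\delta<2\sqrt\delta\le1/2$.

Apply Lemma 6 to each nonempty group $j$ with parameters $2^j\delta$ and $4^jR$. This assigns a distribution $q(s)$ to every state. The number of values of the representation $(F,q(S))$ is at most
$$K\cdot48^nR^k\delta^{-(d+k)}\sum_{j\ge0}2^{j(k-d)}\le96^nR^k\delta^{-(d+k)}\le m.$$
Its forward information is at least $I(q(S');F,A)$. Its shortfall from $I^*$ is therefore at most
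$$I(S';F,A\mid q(S'))\le\mathbb E\,\mathrm{KL}\big(\psi(S')^2\,\|\,q(S')\big)\le2\delta^2\Big(1+\sum_{j\ge1}16^{1-j}4^j\Big)\le13\delta^2.$$

**The maximizer.** An $m$-symbol maximizer does at least as well as this encoder. Lemma 5 gives $\mathbb E\,\mathsf h(F,\tilde F)^2\le26\delta^2$.

Write $\bar{\mathsf h}=\mathbb E\,\mathsf h(F,\tilde F)$. Jensen's inequality gives $\bar{\mathsf h}\le6\delta$. Every nonzero value of $\mathsf h$ is at least $\mathsf h_0$, so also $\mathsf h_0\bar{\mathsf h}\le26\delta^2$. Whichever value $R$ takes, these bounds imply $\bar{\mathsf h}\le13\delta^2/R$. Using $\delta\le R$, $k\le d$ and (6),
$$\bar{\mathsf h}\le13\,\delta\,(\delta/R)^{k/d}=13\cdot10^4\,m^{-1/d}.$$
By Lemma 5, $\ell(\phi)\le\sqrt k\,\bar{\mathsf h}\le C\sqrt k\,m^{-1/d}$. ∎
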